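\documentclass[12pt,reqno]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\baselineskip=15pt

\title{A sharp lower bound for the permanent of a singular correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pierce's conjecture on permanents is established in every order: if $A$ is a singular $n\times n$ ($n\ge2$) complex correlation matrix, then
\[
\per A\ \ge\ \int_0^\infty\Big(\frac{n-u}{n-1}\Big)^ne^{-u}\,du\ >\ \frac e2 .
\]
More generally, we find the least permanent of an $n\times n$ correlation matrix with a given smallest eigenvalue, and all matrices that attain it.
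\end{abstract}

{\small\noindent AMS subjects classification 2020: 15A15, 15A45.}

\section{Introduction}
\noindent
A correlation matrix is a Hermitian positive semidefinite matrix $A=(a_{ij})$ whose diagonal entries all equal $1$. Its permanent is
\[
\per A=\sum_{\pi\in \mathfrak S_n}\prod_{i=1}^n a_{i\pi(i)} .
\]
The inequalities of Hadamard and Marcus \cite{Mar64} say that $\det A\le1\le\per A$.

Let $E_n$ be the $n\times n$ matrix of ones. For $n\ge 2$ and $0\le\tau\le1$ put
\begin{equation}\label{defP}
Y_n(\tau)=I_n-\frac{\tau}{n-1}(E_n-I_n),\qquad P_n(\tau)=\per Y_n(\tau).
\end{equation}
Then $Y_n(\tau)$ is a correlation matrix with smallest eigenvalue $1-\tau$, and $Y_n(1)$ is the Gram matrix of a regular simplex. Expanding the permanent and using $k!=\int_0^\infty u^ke^{-u}du$ gives
\[
P_n(\tau)=\int_0^\infty\Big(1+\frac{\tau(1-u)}{n-1}\Big)^ne^{-u}\,du .
\]
For $n=2,3,4,5$ the values of $P_n(1)$ are $2,\ \frac32,\ \frac{40}{27},\ \frac{185}{128}$.

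The following conjecture goes back to Pierce \cite{Pie87}; see also \cite{GP88}.

\begin{conjecture}\label{conj}
Every singular $n\times n$ correlation matrix $A$ satisfies
\[
\per A\ge P_n(1)\rightarrow\frac e2 .
\]
\end{conjecture}

Grone and Pierce \cite{GP88} showed that $\per A\ge\frac1n\tr A^2$. For singular $A$ this gives $\per A\ge\frac n{n-1}$, which is the conjectured bound when $n\le3$ but tends to $1$. Related problems are surveyed in \cite{Zha16}.

The conjecture is the permanental counterpart of an inequality proposed by Hillar, Lin and Wibisono \cite{HLW12} and treated by M.~Lin \cite{Lin12}. For a symmetric stochastic matrix $B$ with zero diagonal, Lin proved
\[
\det(I_n+B)\le2\Big(1-\frac1{n-1}\Big)^{n-1}\rightarrow\frac2e ,
\]
with equality at $B=\frac1{n-1}(E_n-I_n)$. For every such $B$ the matrix $I_n-B$ is a singular correlation matrix. Conjecture \ref{conj} predicts that the same $B$ is extremal for $\per(I_n-B)$, with the reciprocal limit.

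We prove the conjecture for all $n$. It is the case $\tau=1$ of the next theorem.

\begin{theorem}\label{main}
Let $n\ge2$ and let $A$ be an $n\times n$ correlation matrix with smallest eigenvalue $1-\tau$. Then
\begin{equation}\label{mainineq}
\per A\ge P_n(\tau).
\end{equation}
Equality holds if and only if $A=U^*Y_n(\tau)U$ for a diagonal unitary matrix $U$. For fixed $\tau>0$, the bound $P_n(\tau)$ decreases strictly to $e^\tau/(1+\tau)$ as $n\to\infty$.
\end{theorem}

Recall that an entrywise nonnegative matrix $J$ is diagonally balanced if $J_{ii}=\sum_{j\ne i}J_{ij}$ for all $i$.

\begin{corollary}\label{cor}
Let $J$ be an $n\times n$ nonnegative, diagonally balanced symmetric matrix whose diagonal part $D$ is invertible. Then
\[
\frac{\per(2D-J)}{\prod_{i=1}^nJ_{ii}}\ge P_n(1)>\frac e2 ,
\]
with equality on the left exactly when all off-diagonal entries of $J$ are equal.
\end{corollary}

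In particular, among graphs of order $n$ without isolated vertices, the complete graph alone minimizes the Laplacian ratio of Brualdi and Goldwasser \cite{BG84}.

The proof is by induction on $n$. We use the first-order conditions on the permanental minors of a minimizer, as Marcus and Newman \cite{MN59} did for doubly stochastic matrices. A nonsingular minimizer is handled by deleting one index. For a singular minimizer we delete two indices, and bound the resulting permanents from above by the Cauchy--Schwarz inequality and from below by induction. The two bounds turn out to be compatible only for the regular simplex. None of the results quoted above is assumed.

\section{Auxiliary results and the proofs}
\noindent
The first five lemmas concern only the polynomials $P_j$. For $t>0$ put $N=1+1/t$ and
\begin{gather*}
K(r,i)=\int_0^\infty u^r(1+t-tu)^ie^{-u}\,du,\\
p_j=K(0,j),\qquad c_j=tK(1,j-2),\qquad \tau_j=(j-1)t .
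\end{gather*}
Thus $\tau_j\le1$ means $N\ge j$, and in that case $p_j=P_j(\tau_j)$. The definition and an integration by parts give
\begin{align}
K(r,i+1)&=t\big(NK(r,i)-K(r+1,i)\big),\label{r1}\\
K(r,i+1)&=rK(r-1,i+1)-(i+1)tK(r,i)\qquad(r\ge1).\label{r2}
\end{align}
Substituting (\ref{r1}) in both sides of (\ref{r2}), we get
\begin{equation}\label{r3}
(N+r+i+1)K(r,i)=rNK(r-1,i)+K(r+1,i)\qquad(r\ge1).
\end{equation}

\begin{lemma}\label{pos}
We have $K(r,i)\ge0$ if $N\ge r+i$, strictly so if $N>r+i$. For $i\ge2$ we have $K(r,i)\ge0$ as soon as $N\ge r+i-1$.
\end{lemma}
\begin{proof}
Let $F_i=t^{-i}K(r,i)=\int_0^\infty u^r(N-u)^ie^{-u}du$. Integrating the derivative of $u^{r+1}(N-u)^{i-1}e^{-u}$ gives
\[
F_i=(N-r-i)F_{i-1}+(i-1)NF_{i-2},\qquad F_0=r!,
\]
and the first assertion follows. The second is clear for even $i$. For odd $i\ge3$, $F_i$ increases with $N$, so we may take $N=r+i-1$. Then $F_{i-2}\ge F_{i-3}\ge0$ and $F_{i-1}=(i-2)NF_{i-3}$. Hence $F_i=(i-1)NF_{i-2}-F_{i-1}\ge0$.
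\end{proof}

\begin{lemma}\label{basic}
Let $N\ge j\ge2$.

{\rm(a)} $P_j'(\tau_j)=jc_j>0$ and $p_j-p_{j-1}=\tau_jc_j$.

{\rm(b)} If $j\ge3$, then $c_j=t(p_{j-2}-(j-2)c_{j-1})$, $c_j\le c_{j-1}$, and $c_j/t$ is a nonincreasing function of $t$.

{\rm(c)} If $j\ge4$, then $P_j''(\tau_j)\ge\psi c_j/t$, where
\[
\psi=\frac j{j+1}\quad\text{if } N\le j+1,\qquad
\psi=\frac{1+(j/N)^2}{1+j/N}\quad\text{if } N> j+1 .
\]

{\rm(d)} $P_j$ is strictly increasing and strictly convex on $[0,1]$.
\end{lemma}
\begin{proof}
By (\ref{r2}), $K(0,j-1)-K(1,j-1)=(j-1)c_j$. Multiplying the left side by $j$ gives $dp_j/dt$, and multiplying it by $t$ gives $p_j-p_{j-1}$. This proves (a).

The identity in (b) is again (\ref{r2}). By (\ref{r3}) and Lemma \ref{pos},
\[
(N+j)K(2,j-3)\ge2NK(1,j-3),
\]
so $d=K(2,j-3)-K(1,j-3)\ge0$. Now $c_{j-1}-c_j=t^2d$, and the derivative of $c_j/t$ is $-(j-2)d$.

For (c) write $K_r=K(r,j-2)$, so that $K_1=c_j/t$. By (\ref{r3}) with $r=1$,
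\[
P_j''(\tau_j)=\frac j{j-1}(K_0-2K_1+K_2)=\frac j{j-1}\cdot\frac{(j-N)K_1+(N-1)K_2}N .
\]
Also $(N+j+1)K_2=2NK_1+K_3$, and $K_3\ge0$. So the last fraction is at least
\[
\Big(\frac{j-N}N+\frac{2(N-1)}{N+j+1}\Big)K_1 .
\]
The coefficient decreases on $j\le N\le j+1$, and equals $\frac{j-1}{j+1}$ at $N=j+1$. If $N>j+1$, then $K_4\ge0$, so $(N+j+2)K_3\ge3NK_2$ and $K_3\ge K_2$. Thus $(N+j)K_2\ge2NK_1$, and
\[
P_j''(\tau_j)\ge\frac j{j-1}\cdot\frac{j^2+N^2-2N}{N(N+j)}K_1\ge\frac{j^2+N^2}{N(N+j)}K_1 .
\]
Finally, (d) follows from (a), (c), $P_2''=2$ and $P_3''(\tau)=\frac32(1-\tau)$.
\end{proof}

\begin{lemma}\label{tangent}
Let $n\ge3$, $0<\tau\le1$ and $0\le w\le1/n$. Then
\[
P_{n-1}\Big(\tau\,\frac{1-2w}{1-w}\Big)+\tau wP_n'(\tau)\ge P_n(\tau),
\]
with equality only for $w=1/n$. In particular, $P_{n-1}(\tau)>P_n(\tau)$.
\end{lemma}
\begin{proof}
Take $t=\tau/(n-1)$. The tangent of $P_{n-1}$ at $\tau_{n-1}$ shows that the first term is at least $p_{n-1}+c_{n-1}\tau\frac{1-nw}{1-w}$, strictly unless $w=1/n$. As $c_{n-1}\ge c_n$, this is at least $p_{n-1}+c_n\tau(1-nw)=p_n-\tau w\,nc_n$.
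\end{proof}

In the next two lemmas $n\ge5$, and we use the notation
\begin{equation}\label{not}
\begin{gathered}
t=\frac1{n-1},\qquad m=n-2,\qquad c=c_m,\qquad \alpha=\frac{p_m}{(1+t)c},\\
\varepsilon=2n-5-\alpha,\qquad \gamma=\frac{1-\varepsilon}\alpha,\qquad \delta=(m-1)\frac{c_{m-1}-c}c .
\end{gathered}
\end{equation}

\begin{lemma}\label{const}
We have
\begin{equation}\label{top}
p_n=(1+t)p_m,\quad c_{n-1}=\frac{tp_m}2(1+\gamma),\quad c_n=\frac{tp_m}2\big(1+t-(1-t)\gamma\big).
\end{equation}
If $n=5$, then $\varepsilon=\frac1{15}$ and $\gamma=\frac7{37}$. If $n\ge6$, then
\[
0\le\varepsilon\le\frac3{8n-21}\le\frac4{9(n-2)}\le\frac2{3n},\qquad \gamma\ge\frac4{8n-17},\qquad 1.75\le n\delta\le2.15 .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{basic},
\[
c_{n-1}=t\big(p_m-(n-3)(1+t)c\big),\qquad c_n=t\big(p_m-(n-2)c_{n-1}\big),
\]
and $p_n=p_m+(1-t)c_{n-1}+c_n$. Since $(n-3)/\alpha=(1-\gamma)/2$, this gives (\ref{top}). The same lemma gives $p_m=c/t+(n-3)tc+(n-4)(1+t)c_{m-1}$, that is,
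\[
\varepsilon=\frac2n-\frac{n-4}{n-3}\,\delta .
\]

Write $K_r=K(r,n-5)$ and $\rho=K_3/K_2$. Here (\ref{r3}) reads
\begin{gather*}
(2n-2)K_2=2nK_1+K_3,\qquad (2n-1)K_3=3nK_2+K_4,\\
2nK_4=4nK_3+K_5 .
\end{gather*}
As $c=t^2(nK_1-K_2)$ and $c_{m-1}-c=t^2(K_2-K_1)$, the first relation yields
\[
n\delta=\frac{(n-3)(2+\rho)}{2n-4-\rho},\qquad n\varepsilon=\frac{2n-(n-2)\rho}{2n-4-\rho}.
\]
So $\delta$ increases and $\varepsilon$ decreases with $\rho$. For $n=5,6,7$ direct integration gives $\rho=3,\ 2,\ \frac{39}{19}$. This settles $n=5$, and gives $n\delta=2$ for $n=6$ and $n\delta=\frac{308}{151}$ for $n=7$.

By Lemma \ref{pos}, $K_5\ge0$ and $K(4,n-4)\ge0$; the latter means $K_5\le nK_4$. Hence $2K_3\le K_4\le4K_3$, and
\[
\frac{3n}{2n-3}\le\rho\le\frac{3n}{2n-5}.
\]
For $n\ge6$ the lower bound gives
\[
\varepsilon\le\frac n{4n^2-17n+12}\le\frac3{8n-21},\qquad n\delta\ge\frac{(n-3)(7n-6)}{4n^2-17n+12}\ge\frac74 ,
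\]
and the bound on $\gamma=\frac{1-\varepsilon}{2n-5-\varepsilon}$ follows. The upper bound gives $\varepsilon\ge0$ and $n\delta\le\frac{(n-3)(7n-10)}{4n^2-21n+20}$, which is at most $2.15$ for $n\ge8$.
\end{proof}

\begin{lemma}\label{quad}
Suppose that $n\ge6$, $j\in\{m-1,m\}$ and $h\le0.8$, or that $n=5$, $j=3$ and $h\le0.3$. Then for $0\le\tau\le1$,
\[
P_j(\tau)\ge p_j+(jc_j+ch)(\tau-\tau_j)-\tfrac58\,ct\,h^2 .
\]
\end{lemma}
\begin{proof}
Let $Q=\frac{4c}{5t}$ and $\tau^*=\tau_j+\frac54t\max(h,0)$, so that $\tau^*\le jt$. It is enough to show that $P_j''\ge Q$ on $[0,\tau^*]$. Indeed, the convex function $P_j(\tau)-p_j-(jc_j+ch)(\tau-\tau_j)$ is then at least $-c^2h^2/(2Q)$ on this interval, and its derivative at $\tau^*$ is nonnegative.

Let $j\ge6$ and put $k(\tau)=\frac{j-1}{j\tau}P_j'(\tau)$. Lemma \ref{basic}, applied with parameter $\tau/(j-1)$, says that $k$ is nonincreasing and that $P_j''\ge\psi k$, where $\psi$ is taken at $N=1+(j-1)/\tau$. Also $k(\tau_j)=c_j/t\ge c/t$. Since always $\psi\ge2\sqrt2-2>\frac45$, we are done for $\tau\le\tau_j$. For $\tau_j\le\tau\le jt$ we have $j\le N\le j+3$, so $\psi\ge\frac67$ and $\tau P_j''\ge\frac57P_j'$. Integrating the last inequality gives $k(\tau)\ge(\tau_j/\tau)^{2/7}k(\tau_j)$. Therefore $P_j''\ge\frac67(\frac56)^{2/7}c/t>Q$.

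Let $j\le5$, so that $n\le8$. We have
\[
c_3/t=1-t,\qquad c_4/t=1-2t+3t^2,\qquad c_5/t=1-3t+9t^2-11t^3 .
\]
Using $c=c_3$ for $n=5$, $c\le c_4$ for $n=6,7$ and $c\le c_5$ for $n=8$, we find $c/t\le\frac34$, so $Q\le\frac35$. On $[0,1]$,
\[
P_4''=\tfrac43-\tfrac{16}9\tau+\tfrac43\tau^2\ge\tfrac{20}{27},\qquad
P_5''=\tfrac54-\tfrac{15}8\tau+\tfrac{135}{64}\tau^2-\tfrac{55}{64}\tau^3\ge\tfrac58 ,
\]
the last polynomial being decreasing. If $j=3$, then $\tau^*\le\frac35$, and $P_3''=\frac32(1-\tau)\ge\frac35$ on $[0,\tau^*]$.
\end{proof}

We turn to matrices. Let $A(i|j)$ be $A$ with row $i$ and column $j$ deleted. Let $A(i)$, $A(i,j),\dots$ be the principal submatrices with the listed indices deleted, and put
\[
\Pi=\per A,\qquad M_i=\per A(i),\qquad M_{ij}=\per A(i,j).
\]
The next lemma rests on the classical description of the permanent as an inner product \cite{MN62}. Its first assertion is Marcus's inequality \cite{Mar64}. The same inner product is used to study deleted indices in the recent preprint \cite{Imm26}.

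\begin{lemma}\label{minor}
Let $A$ be a correlation matrix and $i\ne j$. Then $\Pi\ge M_i\ge M_{ij}\ge1$, and the matrix $(\per A(k|l))_{k,l}$ is positive semidefinite. With $C=\per A(i|j)$ and $M=M_{ij}$,
\begin{equation}\label{two}
|C|^2-M(\Pi-M_i-M_j+M)\le|C-a_{ji}M|^2\le(M_i-M)(M_j-M).
\end{equation}
\end{lemma}
\begin{proof}
Give the complex polynomials in $n$ variables the inner product in which the monomials are orthogonal and $\|X_1^{k_1}\cdots X_n^{k_n}\|^2=k_1!\cdots k_n!$. For linear forms, $\langle f_1\cdots f_r,g_1\cdots g_r\rangle=\per(\langle f_k,g_l\rangle)$. Choose linear forms with $\langle v_k,v_l\rangle=a_{kl}$. Then $(\per A(k|l))$ is the Gram matrix of the products that omit one $v_k$.

The adjoint $\partial_i$ of multiplication by $v_i$ satisfies $\partial_i(v_kf)=a_{ki}f+v_k\partial_if$. Hence $\|v_if\|^2=\|f\|^2+\|\partial_if\|^2$, which gives the first assertion.

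Let $q=\prod_{k\ne i,j}v_k$ and $\xi=\partial_i(v_jq)=a_{ji}q+v_j\partial_iq$. Then
\begin{gather*}
\|q\|^2=M,\quad \|\partial_iq\|^2=M_j-M,\quad\|\partial_jq\|^2=M_i-M,\quad\|\xi\|^2=\Pi-M_i,\\
C=\langle\xi,q\rangle=a_{ji}M+\langle\partial_iq,\partial_jq\rangle .
\end{gather*}
The right inequality in (\ref{two}) is Cauchy--Schwarz. For the left one, expand $\|\xi-a_{ji}q\|^2=\|v_j\partial_iq\|^2\ge\|\partial_iq\|^2$ and multiply by $M$.
\end{proof}

\begin{lemma}\label{small}
For singular correlation matrices of order $3$ or $4$, inequality (\ref{mainineq}) and its equality statement hold.
\end{lemma}
\begin{proof}
Let $B=A-I_n$ have eigenvalues $-1,b_1,\dots,b_{n-1}$. Then $b_i\ge-1$ and $\sum b_i=1$. If all $b_i$ are equal, then $A=\frac n{n-1}(I_n-xx^*)$ with $|x_i|^2=1/n$, so $A=U^*Y_n(1)U$. It remains to prove strict inequality otherwise.

For $n=3$, $\per A=\per A-\det A=\tr B^2=1+b_1^2+b_2^2$, and the claim is clear.

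For $n=4$, let $\Sigma_{22}$ and $\Sigma_4$ be the contributions to $\per A$ of the double transpositions and of the $4$-cycles. Then $\Sigma_{22}-\Sigma_4=\det B=-b_1b_2b_3$, so
\[
\per A=\per A-\det A=\tr B^2+2\Sigma_4=1+\sum b_i^2+2b_1b_2b_3+2\Sigma_{22}.
\]
Let $f_1,f_2,f_3$ be $|a_{12}a_{34}|$, $|a_{13}a_{24}|$, $|a_{14}a_{23}|$. Then $\Sigma_{22}=\sum f_i^2$ and $\Sigma_4\le2\sum_{i<j}f_if_j\le2\Sigma_{22}$. Thus $\Sigma_{22}\ge\max(0,b_1b_2b_3)$.

If two of the $b_i$ are negative, then $\per A>2$. If only $b_3=-b$ is negative, then
\[
\per A\ge1+b^2+(1-b)(b_1^2+b_2^2)\ge1+b^2+\tfrac12(1-b)(1+b)^2\ge\tfrac32 .
\]
If none is negative, put $\sigma=\sum_{i<j}b_ib_j\le\frac13$. Schur's inequality $9b_1b_2b_3\ge4\sigma-1$ gives
\[
\per A\ge2-2\sigma+4b_1b_2b_3\ge\tfrac{14}9-\tfrac29\sigma\ge\tfrac{40}{27},
\]
and the last step is strict unless $b_1=b_2=b_3$.
\end{proof}

The next four lemmas share the following setting. We assume that $n\ge5$ and that (\ref{mainineq}) holds in all smaller orders, and we keep the notation (\ref{not}). We let $A$ minimize the permanent over the compact set of singular $n\times n$ correlation matrices. Thus
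\[
\Pi\le p_n=P_n(1)<P_{n-1}(1)<\tfrac32 .
\]
No $A(i)$ is singular, since otherwise $\Pi\ge M_i\ge P_{n-1}(1)$. So the kernel of $A$ is spanned by a unit vector $x$ with no zero entry. After a diagonal unitary similarity and a permutation, $x_1\ge\dots\ge x_n>0$. Put
\begin{gather*}
w_i=x_i^2,\qquad\beta_{ij}=-x_ix_j\re a_{ij}\quad(i\ne j),\\
y_i=nw_i-1,\qquad y=y_1,\qquad z=-y_n,\qquad V=\frac1n\sum y_i^2 .
\end{gather*}
From $Ax=0$ we get $\sum_{j\ne i}\beta_{ij}=w_i$. From $\sum y_i=0$ and $-z\le y_i\le y$ we get $V\le yz$. Our aim is to show that $y=0$.

\begin{lemma}\label{struct}
All $\beta_{ij}$ are nonnegative, and $w_1\le\frac12$. There is a number $\mu\le1$ such that $M_i=\Pi(1-\mu w_i)$ for all $i$, and
\begin{gather}
2\mu-1\ge\frac{y(1-z)}{2n-2+z},\label{mulow}\\
(w_i+w_j+2\beta_{ij})M_{ij}\le p_n\big(w_i+w_j-\mu(w_i-w_j)^2\big)\qquad(i\ne j).\label{pair}
\end{gather}
If equality holds in (\ref{pair}), then $a_{ij}$ is real.
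\end{lemma}
\begin{proof}
Near $A$ the smallest eigenvalue is a smooth function of the off-diagonal entries, with nonzero differential $\sum_{i\ne j}x_ix_j\,da_{ij}$. By Lagrange's rule there is a real $\nu$ with $\per A(i|j)=-\nu x_ix_j$ for $i\ne j$. Expansion along row $i$ gives $\Pi=M_i+\nu w_i$. So $(\per A(i|j))=\Pi I_n-\nu xx^T$, and Lemma \ref{minor} shows that $\mu=\nu/\Pi$ lies in $[0,1]$.

Fix $i\ne j$, and put $M=M_{ij}$, $C=-\nu x_ix_j$ and $\eta=\Pi-M_i-M_j+M$. Then (\ref{two}) becomes
\[
C^2-\eta M\le|C-a_{ji}M|^2\le(\nu w_j-\eta)(\nu w_i-\eta)=C^2-\eta(\Pi-M).
\]
As $2M>\Pi$, it follows that $\eta\ge0$, and then $|C-a_{ji}M|\le|C|$. The first fact says that $M\ge\Pi(1-\mu(w_i+w_j))$. Together they give
\[
0\le\beta_{ij}\le\frac{2\mu w_iw_j}{1-\mu(w_i+w_j)} .
\]
In particular, $w_1=\sum_{j\ge2}\beta_{1j}\le\sum_{j\ge2}w_j$, so $w_1\le\frac12$.

Put $d_j=1-\mu(w_1+w_j)$. Summing the bounds for $\beta_{1j}$ gives $1\le2\mu\sum_{j\ge2}w_j/d_j$. Multiply by $1-2\mu w_1=d_j-\mu(w_1-w_j)\ge0$ to get
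\[
2\mu-1\ge2\mu^2\sum_{j\ge2}\frac{w_j(w_1-w_j)}{d_j}.
\]
Hence $\mu\ge\frac12$, and so $d_j\le1-\frac{2-z}{2n}$. Since $\sum w_j(w_1-w_j)=(y-V)/n\ge y(1-z)/n$, we obtain (\ref{mulow}).

Finally, by (\ref{two}) and the arithmetic-geometric mean inequality,
\begin{align*}
2\beta_{ij}M-2\nu w_iw_j&=2x_ix_j\re(C-a_{ji}M)\le2x_ix_j|C-a_{ji}M|\\
&\le w_i(M_i-M)+w_j(M_j-M).
\end{align*}
This is (\ref{pair}) with $\Pi$ in place of $p_n$, and $\Pi\le p_n$. Equality forces $C-a_{ji}M$ to be real.
\end{proof}

\begin{lemma}\label{weights}
If $n=5$, then $z<0.255$ and $y\le1.5$. If $n\ge6$, then
\begin{equation}\label{region}
y(1-z)^2+3z-z^2\le1-\frac{1.125z+0.08}{n-2};
\end{equation}
in particular, $y\le1-z/(1-z)^2$ and $z<0.382$.
\end{lemma}
\begin{proof}
The restriction of $x$ shows that $A(n)$ has an eigenvalue at most $1-\tau'$, where
\[
\tau'=\frac{1-2w_n}{1-w_n}=\frac{n-2+2z}{n-1+z}=\tau_{n-1}+\frac{nzt}{n-1+z}.
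\]
So $p_n(1-\mu w_n)\ge M_n\ge P_{n-1}(\tau')$. On $[\tau_{n-1},\tau']$, Lemma \ref{basic} gives
\[
P_{n-1}''(\tau)\ge\frac{n-2}{n\tau}P_{n-1}'(\tau)\ge\frac{n-2}{n\tau'}(n-1)c_{n-1}.
\]
Taylor's formula, $p_n-p_{n-1}=c_n$ and (\ref{top}) now yield
\begin{equation}\label{muup}
(2\mu-1)(1-z)\le t-(1-t)\gamma+z-\frac{(1+\gamma)nz}{n-1+z}\Big(1+\frac{(n-2)tz}{2(n-2+2z)}\Big).
\end{equation}
The left side is nonnegative by (\ref{mulow}).

For $n=5$ the last bracket is at least $1+\frac3{40}z$, and (\ref{muup}) gives $16-68z+20.5z^2\ge0$. As $z<1$, this forces $z<0.255$. The bound $y\le1.5$ is $w_1\le\frac12$.

Let $n\ge6$, $\Lambda=2(n-1)(2\mu-1)(1-z)$ and $g=1-3z+z^2$. Multiply (\ref{muup}) by $2(n-1)$ and use $\gamma\ge\frac4{8n-17}$. We get
\[
0\le\Lambda\le1-z-\frac{9z+1}{8(n-2)}-\theta_1\big(2z(1-z)+\theta_2z^2\big),
\]
where
\[
\theta_1=\frac{n-\frac12}{n-1+z}\ge1-\frac1{2n},\qquad\theta_2=\frac{n(n-2)}{(n-1)(n-2+2z)}\ge1-\frac1{n-1}.
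\]
Hence $\Lambda\le g+(z^2-\frac z8-\frac18)/(n-2)$. Both $g$ and $g+\frac14(z^2-\frac z8-\frac18)$ are negative on $[0.4,1]$, so $z<0.4$. But then $\theta_1,\theta_2\ge1$, and therefore $\Lambda\le g-\frac{9z+1}{8(n-2)}$. By (\ref{mulow}),
\[
y(1-z)^2\le\Big(1+\frac z{2(n-1)}\Big)\Lambda\le\Lambda+\frac{zg}{2(n-2)} .
\]
Since $zg\le0.09$ on $[0,0.4]$, (\ref{region}) follows.
\end{proof}

For $j\ge2$ define $S_j$ and $\chi_j$ by
\[
S_j=y+y_j,\qquad n(w_1+w_j+2\beta_{1j})=(1+t)(2+S_j+\chi_j).
\]
Both vanish for the regular simplex. With all sums over $j\ge2$,
\begin{equation}\label{sums}
\begin{gathered}
\sum\chi_j=y,\qquad\sum S_j=(n-2)y,\\
\sum S_j^2=(n-4)y^2+nV,\qquad\sum(y-y_j)^2=n(y^2+V).
\end{gathered}
\end{equation}

The induction hypothesis gives a lower bound for $M_{1j}$. When $z$ is large this bound is too weak, because it ignores that $x_n$ is small. We improve it by rescaling the last row and column first.

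\begin{lemma}\label{lower}
For $j\ge2$ the inequality
\begin{equation}\label{Mlow}
M_{1j}\ge p_m\Big(1+\frac{\chi_j-S_j+R_j/n}\alpha\Big)
\end{equation}
holds with $R_j=-\frac58S_j^2$. If $n\ge6$ and $j<n$, it also holds with
\begin{equation}\label{Rgain}
R_j=zh_j-\tfrac58\big((1-z)h_j^2+z(h_j-\delta)^2\big),\qquad h_j=z-S_j .
\end{equation}
\end{lemma}
\begin{proof}
For a Hermitian matrix $G$ of order $i\in\{m-1,m\}$ and a vector $\xi\neq0$, put $\Omega=\xi^*\xi$ and $Z=\xi^*(I-G)\xi$. Suppose that
\begin{equation}\label{hyp}
0\le Z\le\Omega\quad\text{and}\quad\per G\ge P_i(Z/\Omega).
\end{equation}
By induction this is so whenever $G$ is a correlation matrix and $Z\ge0$. If $h=\Omega-ic_i/c$ is allowed in Lemma \ref{quad}, then
\begin{equation}\label{leg}
\per G\ge p_i+c(Z-\Omega\tau_i)-\tfrac58ct\,h^2 .
\end{equation}

Take $G=A(1,j)$, and let $\xi$ be the restriction of $\sqrt n\,x$. With $s=w_1+w_j$,
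\[
\Omega=m-S_j,\qquad Z=n(1-2s+2\beta_{1j}),\qquad Z-\Omega\tau_m=(1+t)(\chi_j-S_j).
\]
Here $Z\ge0$ because all $\beta_{kl}\ge0$, and $h=-S_j\le z$. So (\ref{leg}) gives the first assertion.

Now let $n\ge6$ and $j<n$. For $\lambda\ge1$, let $G_\lambda$ be $G$ with the off-diagonal entries of the last row and column multiplied by $\sqrt\lambda$. Put $G'=G_{1/(1-z)}$ and $G''=A(1,j,n)$. Let $\xi'$ be $\xi$ with its last entry $\sqrt{1-z}$ replaced by $1$, and let $\xi''$ be $\xi$ without its last entry. Since $\per G_\lambda=\per G''+\lambda(\per G-\per G'')$, we have
\[
M_{1j}=(1-z)\per G'+z\per G''.
\]
In the same way $Z=(1-z)Z'+zZ''$ with $Z',Z''\ge0$. Also $\Omega'=m+h_j$ and $\Omega''=m-1+h_j$.

We check (\ref{hyp}) for $G'$, which need not be positive semidefinite. By (\ref{pair}), $s+2\beta_{1j}\le\frac32s$, so
\[
\Omega-Z=n(s-2\beta_{1j})\ge\tfrac12ns\ge1-\tfrac z2\ge z .
\]
Moreover $Z'-Z\le\frac{2z}{1-z}\,nw_n=2z$. Thus $Z'\le\Omega+z=\Omega'$. If $G'$ is positive semidefinite, (\ref{hyp}) holds by induction. If not, some $G_\lambda$ with $1\le\lambda<1/(1-z)$ is a singular correlation matrix. As $\per G_\lambda$ is nondecreasing in $\lambda$, we then have $\per G'\ge P_m(1)\ge P_m(Z'/\Omega')$.

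So (\ref{leg}) applies to $G'$ with $h=h_j\le2z<0.8$, and to $G''$ with $h=h_j-\delta$. Combine the two bounds with weights $1-z$ and $z$. Since $p_{m-1}=p_m-c\tau_m$,
\[
(1-z)(p_m-c\Omega'\tau_m)+z(p_{m-1}-c\Omega''\tau_{m-1})=p_m-c\Omega\tau_m+ctzh_j ,
\]
and (\ref{Mlow}) follows with $R_j$ as in (\ref{Rgain}).
\end{proof}

The decisive step is to compare (\ref{pair}) with (\ref{Mlow}).

\begin{lemma}\label{key}
The minimizer is $A=Y_n(1)$.
\end{lemma}
\begin{proof}
Inserting (\ref{Mlow}) in (\ref{pair}) with $i=1$ gives, for $j\ge2$,
\begin{equation}\label{each}
(\alpha+2)\chi_j-2S_j+\chi_j^2-S_j^2+\frac{\alpha\mu}n(y-y_j)^2+\frac{(2+S_j+\chi_j)R_j}n\le0 .
\end{equation}

Suppose first that $y=0$. Then all $S_j$ vanish and we may take $R_j=0$. Summing (\ref{each}) gives $\sum\chi_j^2\le0$. So $\chi_j=0$, which means $\re a_{1j}=-t$. Equality then holds in (\ref{each}), hence in (\ref{pair}), so $a_{1j}=-t$. All $x_i$ are equal, so any index can play the role of $1$, and $A=Y_n(1)$.

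Suppose now that $y>0$, so that also $z>0$. We derive a contradiction. By (\ref{mulow}) and $\varepsilon\le\frac19$,
\[
\alpha(2\mu-1)\ge\theta:=\Big(1-\frac{2.6}n\Big)y(1-z).
\]
Sum (\ref{each}), using (\ref{sums}), $2\alpha\mu\ge2n-5-\varepsilon+\theta$ and $\chi_j^2+\chi_jR_j/n\ge-R_j^2/(4n^2)$. The resulting coefficient of $V$ is $\frac12(\theta-\varepsilon-5)<0$, so $V$ may be replaced by $yz$. We obtain $T\le0$, where
\begin{multline*}
T=(1-\varepsilon)y+\tfrac32y^2-\tfrac52yz+\frac{\theta-\varepsilon}2\,y(y+z)\\
+\frac1n\sum_{j\ge2}(2+S_j)R_j-\frac1{4n^2}\sum_{j\ge2}R_j^2 .
\end{multline*}
We shall show that $T>0$.

If $f$ is concave on $[y-z,2y]$, then it lies above its chord, and so
\begin{equation}\label{chord}
\frac1n\sum_{j\ge2}f(S_j)\ge\frac{zf(2y)+yf(y-z)}{y+z}-\frac{f(2y)}n .
\end{equation}
For $f=1,S,S^2,S^3$ the first fraction on the right equals
\[
1,\qquad y,\qquad y^2+yz,\qquad y^3+4y^2z-yz^2 .
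\]

\smallskip
\emph{Case 1: $n=5$, or $n\ge6$ and $z\le\frac15$.} Take $R_j=-\frac58S_j^2$ for all $j$, and apply (\ref{chord}) to $-\frac58(2+S)S^2$, which is concave for $S>-\frac23$. Also
\[
\tfrac14\sum R_j^2\le0.1(4y^2+z^2)\sum S_j^2\le0.1(4y^2+z^2)\,ny(y+z).
\]
It follows that
\[
\frac Ty\ge H_0+\frac{H_1}n-\varepsilon\Big(1+\frac{y+z}2\Big),
\]
where
\begin{align*}
H_0&=1-3.75z+0.625z^2+(0.25-2z-0.5z^2)y-(0.125+0.5z)y^2,\\
H_1&=5y(1+y)-1.3y(y+z)-0.1(4y^2+z^2)(y+z).
\end{align*}
Here $H_0$ decreases with $z$. Since $y\le1.5$ and $z\le0.255$, we have $H_1\ge4.6y+2.9y^2-0.002$.

For $n=5$, putting $z=0.255$ gives $T/y\ge0.008+0.5y+0.3y^2>0$.

For $n\ge6$ we have $\varepsilon\le\frac2{3n}$, so $T/y\ge H_0+(4.26y-0.74)/n$. If $y\le0.18$, then $H_0\ge0.23>0.74/6$. If $y>0.18$, the second term is positive, and it suffices to check that $H_0>0$. By Lemma \ref{weights}, either $z\le\frac16$ and $y\le1$, or $\frac16<z\le\frac15$ and $y\le0.76$. These give $H_0\ge0.08$ and $H_0\ge0.01$ respectively.

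\smallskip
\emph{Case 2: $n\ge6$ and $z>\frac15$.} Now $y\le\frac{11}{16}$ and $\delta\le0.36$. Take $R_n=-\frac58(y-z)^2$, and take (\ref{Rgain}) for $j<n$. The latter can be written as
\[
R_j=r(S_j)+\tfrac58z\delta(2h_j-\delta),\qquad r(S)=\tfrac38z^2+\tfrac14zS-\tfrac58S^2 .
\]
We estimate the parts of $T$ in turn.

(i) The function $(2+S)r(S)$ is concave for $S\ge-z$, and $R_n=r(y-z)-\frac14yz-\frac18z^2$. By (\ref{chord}), the part of $\frac1n\sum(2+S_j)R_j$ not involving $\delta$ is at least
\begin{multline*}
0.75z^2-0.75yz-1.25y^2-0.625y^3-2.25y^2z+1.25yz^2\\
+\tfrac1n\big(5y^2-1.5yz-z^2+5y^3-1.25y^2z-0.625yz^2\big).
\end{multline*}

(ii) Summing over $1<j<n$, and using (\ref{sums}) and $V\le yz$, we find
\begin{align*}
\tfrac1n\sum(2+S_j)h_j&\ge2(1-\tfrac3n)(z-y)-y^2+\tfrac1n(5y^2-5yz+2z^2)\\
&\ge2(1-\tfrac3n)(z-y)-y^2,\\
\tfrac1{n^2}\sum(2+S_j)&=\tfrac2n(1-\tfrac2n)+\tfrac yn(1-\tfrac3n)+\tfrac z{n^2}\le\tfrac29+\tfrac y{12}+\tfrac z{36}.
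\end{align*}
The number $\omega=2.5\,n\delta(1-\frac3n)$ lies in $[2,5.4]$, and $z(z-y)\ge-y^2/4$. Hence $\omega z(z-y)\ge2z(z-y)-0.85y^2$. With $n\delta\le2.15$, the part involving $\delta$ is therefore at least
\[
\tfrac1n\big(1.91z^2-2.25yz-0.85y^2-2.7y^2z-0.65z\big).
\]

(iii) We claim that $|R_j|\le\max(2.5y^2+0.4yz,\ 0.281z)$. This is clear for $j=n$. For $j<n$, (\ref{Rgain}) gives $R_j\le0.4z^2/(1-z)\le0.27z$. On the other hand,
\[
-R_j=\tfrac58h_j^2-(1+\tfrac54\delta)zh_j+\tfrac58z\delta^2,\qquad z-2y\le h_j\le2z .
\]
If $h_j\ge0$, this is at most $0.5z^2+0.081z\le0.281z$. If $h_j<0$, it is at most
\[
\tfrac58(2y-z)^2+1.45z(2y-z)+0.081z\le2.5y^2+0.4yz .
\]
This proves the claim. As $2.5y+0.4z\le1.88$, we conclude that
\[
\tfrac1{4n^2}\sum R_j^2\le\tfrac1n\big(1.2y^3+0.2y^2z+0.02z^2\big).
\]

(iv) Put $\ell=\max(0,\ 0.365-1.125z)$. By (\ref{region}) and Lemma \ref{const},
\begin{align*}
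1-\varepsilon&\ge y(1-z)^2+3z-z^2-1.5\ell/n,\\
\tfrac12(\theta-\varepsilon)y(y+z)&\ge\tfrac12y^2(1-z)(y+z)-\tfrac1n\big(1.04y^2+\tfrac13y\big)(y+z).
\end{align*}

Adding up, we get $T\ge T_0+T_1/n$, where
\begin{align*}
T_0&=a_0y^2-0.25(1-z)yz+0.75z^2,\\
a_0&=1.25-3.75z+0.5z^2-(0.125+0.5z)y,\\
T_1&=3.81y^2-4.09yz+0.89z^2+2.76y^3-5.19y^2z\\
&\qquad-0.625yz^2-0.65z-1.5\ell y .
\end{align*}
Since $0<1/n\le1/6$, it suffices to prove that $T_0>0$ and $T_0+T_1/6>0$.

The bound $y\le1-z/(1-z)^2$ gives the following table.
\[
\begin{array}{c|c|c|l}
z\in&y\le&a_0\ge&\quad T_0\ge\\ \hline
{[0.2,\ 0.28]}&0.69&0.05&0.05y^2-0.2yz+0.75z^2\\
{[0.28,\ 1/3]}&0.46&-0.08&-0.017-0.083z+0.75z^2\\
{[1/3,\ 0.382]}&0.25&-0.19&-0.012-0.042z+0.75z^2
\end{array}
\]
In each row the last entry is positive.

Next, drop the positive term $(0.335-0.5z)y^3$ from $T_0+T_1/6$, and use $z^2/2\ge z/3-1/18$ in the coefficient of $y^2$. This gives
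\[
T_0+T_1/6\ge a_1y^2-a_2yz+a_3z^2,
\]
where
\[
a_1=1.829-4.282z,\qquad a_2=0.932-0.145z+\frac\ell{4z},\qquad a_3=0.898-\frac{0.1084}z .
\]
On $[\frac15,\frac13]$ the functions $a_1,a_3$ are positive and concave, and $a_2$ is convex. So $2\sqrt{a_1a_3}-a_2$ is concave there. It exceeds $0.09$ at $z=\frac15$ and $0.07$ at $z=\frac13$, so the quadratic form is positive definite on this interval. For $\frac13\le z<0.382$ we have $a_1\ge0.193$, $a_2\le0.884$, $a_3\ge0.572$ and $y/z\le\frac34$. The polynomial $0.193X^2-0.884X+0.572$ is positive on $[0,\frac34]$.

Thus $T>0$ in both cases, and $y>0$ is impossible.
\end{proof}

{\it Proof of Theorem \ref{main}.} For $n=2$ we have $\tau=|a_{12}|$ and $\per A=1+\tau^2$, and the assertions about (\ref{mainineq}) are clear. Let $n\ge3$ and assume them in smaller orders. Lemmas \ref{small} and \ref{key} prove them for singular matrices of order $n$. If $\tau=0$, then $A=I_n$.

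Let $A$ minimize $\per A-P_n(1-\lambda_{\min}(A))$ over all $n\times n$ correlation matrices. The minimum is at most $0$. It suffices to show that every such $A$ has the form $U^*Y_n(\tau)U$, and by the above we may assume $0<\tau<1$.

Let $x$ be a unit eigenvector for $1-\tau$. After a diagonal unitary similarity, $x\ge0$; put $w_i=x_i^2$. Since $P_n$ is increasing, $A$ is also a local minimizer of $G\mapsto\per G-P_n(1-x^TGx)$. As $A$ is positive definite, its off-diagonal entries can be varied freely. Hence $\per A(i|j)=-P_n'(\tau)x_ix_j$ for $i\ne j$, and expansion along row $i$ gives
\[
\per A=M_i+\tau w_iP_n'(\tau).
\]
If $w_i\le1/n$, the induction hypothesis and the Rayleigh quotient of the restriction of $x$ give $M_i\ge P_{n-1}\big(\tau\frac{1-2w_i}{1-w_i}\big)$. By Lemma \ref{tangent}, $\per A\ge P_n(\tau)$. So equality holds throughout, and $w_i=1/n$ for every $i$. Moreover, each $A(i)$ is extremal in order $n-1$, and the vector of ones is an eigenvector for its smallest eigenvalue $1-\tau\frac{n-2}{n-1}$. By induction all off-diagonal entries of $A(i)$ equal $-\tau/(n-1)$. Thus $A=Y_n(\tau)$.

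Finally, $P_n(\tau)$ decreases strictly by Lemma \ref{tangent}. Put $t=\tau/(n-1)$ and split the integral for $P_n(\tau)$ at $u=N\ge n$. The part beyond $N$ has modulus $e^{-N}t^nn!\to0$. By dominated convergence, the other part tends to $\int_0^\infty e^{\tau(1-u)-u}du=e^\tau/(1+\tau)$. \qed

\medskip
{\it Proof of Corollary \ref{cor}.} The matrix $L=2D-J$ is positive semidefinite with zero row sums. So $D^{-1/2}LD^{-1/2}$ is a singular correlation matrix, and Theorem \ref{main} gives the inequality. Its off-diagonal entries are nonpositive, so equality means that it is $Y_n(1)$. In that case its null vector $(\sqrt{J_{ii}})$ is constant, and all off-diagonal entries of $J$ are equal. The converse is clear. \qed

\begin{remark}
If $(X_1,\dots,X_n)$ is a circularly symmetric complex Gaussian vector with covariance matrix $A$, then $\per A$ is the mean of $|X_1\cdots X_n|^2$. For unit variances, Theorem \ref{main} says that a single linear relation among the $X_i$ raises this mean from the independent value $1$ to more than $e/2$, whatever $n$ is. No larger constant works for all $n$.
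\end{remark}

\begin{remark}
Theorem \ref{main} uses only the smallest eigenvalue. We do not know whether $\per A\ge(e/2)^k$ for every correlation matrix of nullity $k\ge2$. Direct sums of $k$ copies of $Y_n(1)$ show that this would be best possible.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG84} R.~A. Brualdi, J.~L. Goldwasser, Permanent of the Laplacian matrix of trees and bipartite graphs, Discrete Math. 48 (1984) 1--21.

\bibitem{GP88} R. Grone, S. Pierce, Permanental inequalities for correlation matrices, SIAM J. Matrix Anal. Appl. 9 (1988) 194--201.

\bibitem{HLW12} C.~J. Hillar, S. Lin, A. Wibisono, Inverses of symmetric, diagonally dominant positive matrices, arXiv:1203.6812.

\bibitem{Lin12} M. Lin, An upper bound for the determinant of a diagonally balanced symmetric matrix, arXiv preprint, December 2012.

\bibitem{Mar64} M. Marcus, The Hadamard theorem for permanents, Proc. Amer. Math. Soc. 15 (1964) 967--973.

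\bibitem{MN59} M. Marcus, M. Newman, On the minimum of the permanent of a doubly stochastic matrix, Duke Math. J. 26 (1959) 61--72.

\bibitem{MN62} M. Marcus, M. Newman, Inequalities for the permanent function, Ann. of Math. 75 (1962) 47--62.

\bibitem{Pie87} S. Pierce, Permanents of correlation matrices, in: Current Trends in Matrix Theory, North-Holland, 1987.

\bibitem{Zha16} F. Zhang, An update on a few permanent conjectures, arXiv:1608.02844.

\bibitem{Imm26} Lieb's permanental dominance conjecture for ordinary immanants, preprint, arXiv:2612.21528.

\end{thebibliography}

\end{document}
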